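\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\prl}{\operatorname{par}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\it\textbf{Proof}}\ }
\begin{document}

\title{The strongest Clarke-type necessary condition for norm-based robustness in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The strongest necessary condition for norm-based robustness}
\institute{}
\maketitle

\begin{abstract}
We ask which Clarke generalized gradients can occur at a norm-based robust efficient solution of a locally Lipschitz Vector Optimization Problem (VOP). For convex feasible sets, we prove a multiplier rule with relative interiors and a rank condition. We show that it cannot be improved: all gradients that satisfy it do occur at a robust solution. The non-ascent direction test of Rahimi and Soleimani-damaneh is equivalent to this rule for all data if and only if the ordering cone contains a coordinate orthant. The rule also holds for Clarke's generalized Jacobian, and is exact for Jacobians whose parallel subspace is spanned by rank-one matrices. Checking it is NP-hard when the dimensions are part of the input. If the feasible set is a finite union of polyhedral cones, the strongest necessary condition is undecidable, even for four objectives, thirteen variables, fixed gradients and a fixed polyhedral ordering cone.
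\end{abstract}

\section{Introduction}

The coefficients of a decision model are seldom known exactly. An efficient solution of a Vector Optimization Problem (VOP) is therefore of limited use if arbitrarily small errors in the objectives can destroy its efficiency. It is called norm-based robust if it survives every sufficiently small linear perturbation of the objectives. This notion is due to Georgiev et al. \cite{geo} for linear problems. It was carried over to nonsmooth problems by Zamani et al. \cite{zam}, and to general ordering cones by Rahimi and Soleimani-damaneh \cite{rs18}.

This paper determines how far necessary conditions for robustness can be strengthened if they use only the Clarke generalized gradients of the objectives at the candidate point. The related literature falls into three groups: optimality conditions, maps with prescribed derivatives, and hardness results.

The closest work is \cite{rs19}, which gives three necessary conditions in terms of these gradients. No nonzero tangent direction is a non-ascent direction of the first kind; for convex feasible sets, a certain sum of cones is the whole space; and, under further regularity assumptions, a gap function contains zero. The first condition is shown there to be sufficient for convex problems under a constraint qualification. The relations of robustness to proper and isolated efficiency are studied in \cite{zam,rs18}. Conditions for Lipschitz VOPs in terms of Dini derivatives are also available \cite{ggr}, but Clarke's gradients do not determine those derivatives.

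Bartl and Fabian \cite{bf} proved that every nonempty compact convex set of matrices is the generalized Jacobian of some Lipschitz map at a point. We ask in addition that the point be a robust solution. Rank-one matrices enter our answer for a reason familiar from the theory of differential inclusions \cite{mul}: they are the possible jumps of a derivative across a hyperplane.

On the side of hardness, Poljak and Rohn \cite{pr} proved that testing an interval matrix for singularity is NP-hard. \v{C}adek et al. \cite{ckmvw} proved that extendability of maps into the $2$-sphere is undecidable, and Franek and Kr\v{c}\'al \cite{fk} deduced that robust solvability of systems of equations is undecidable. Our reductions build on these works.

We call prescribed gradients \emph{realizable} if some objective having these gradients makes the given point robust. Every necessary condition must accept all realizable data, so realizability is the strongest necessary condition there is. Our main result, Theorem \ref{main}, shows that for convex feasible sets it is equivalent to an explicit multiplier rule. The rule says that zero is attained at a \emph{regular point} of the Karush--Kuhn--Tucker map, with the subgradients and the multiplier both treated as unknowns. It needs no convexity or regularity of the objectives and no constraint qualification. Its proof combines a blow-up with an induction based on Ehresmann's fibration theorem. Theorem \ref{orth} identifies the ordering cones for which the test of \cite{rs19} is already the strongest. That test is valid for nonconvex feasible sets too, and Theorem \ref{undec} shows that in this generality no computable improvement of it is best possible. We know of no earlier characterization of realizability.

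Section \ref{prelim} fixes the notation and reduces realizability to a differential inclusion. Section \ref{char} contains the characterization. Section \ref{nonconvex} treats nonconvex feasible sets, Section \ref{complexity} proves NP-hardness in the convex case, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

We write $\co S$, $\pos S$, $\spn S$ and $\ri S$ for the convex hull, the generated convex cone, the linear span and the relative interior of a set $S$. Its parallel subspace is $\prl S:=\spn(S-S)$. The orthogonal projection onto a subspace $E$ is $\pi_E$, and $e_i$ is the $i$th coordinate vector. The space of real $n\times p$ matrices is $M(n,p)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. Products of sets are taken elementwise; for example, $\cA\mu=\{\xi\mu:\xi\in\cA\}$.

Throughout, $K\subseteq\R^p$ is a closed, convex, pointed cone with nonempty interior. As in \cite{rs19}, we put
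$$K^*:=\{y: y^Tk\le0,\ \forall k\in K\},\qquad K^{*\circ}:=\{y: y^Tk<0,\ \forall k\in K\setminus\{0\}\}.$$
The set $K^{*\circ}$ is the interior of $K^*$ and is nonempty. Given $\bar x\in\Omega\subseteq\R^n$, we let $T:=T_\Omega(\bar x)$ be the Bouligand tangent cone and $N:=T^*$ the normal cone. If $\Omega$ is star-shaped about $\bar x$, in particular if it is convex, then $T$ is the closure of $\{t(x-\bar x):t\ge0,\ x\in\Omega\}$.

Let $f:\R^n\to\R^p$ be locally Lipschitz. Where $f$ is differentiable, $\nabla f(x)\in M(n,p)$ is the matrix with columns $\nabla f_i(x)$. Clarke's generalized Jacobian is the nonempty compact convex set
$$Jf(\bar x):=\co\Big\{\lim_{j\to\infty}\nabla f(x_j):\ x_j\to\bar x,\ f\text{ is differentiable at }x_j\Big\}.$$
It does not change if the points $x_j$ are required to avoid a null set \cite{war}. For a scalar function it is Clarke's generalized gradient $\partial_c$, and
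\begin{equation}\label{chain}
\partial_c(\mu^Tf)(\bar x)=Jf(\bar x)\mu,\qquad\mu\in\R^p;
\end{equation}
see \cite[Section 2.6]{cla}.

A \emph{product set} $S_1\times\dots\times S_p\subseteq M(n,p)$ consists of all matrices whose $i$th column lies in $S_i$ for each $i$, where the sets $S_i\subseteq\R^n$ are nonempty, compact and convex. The generalized gradient used in \cite{rs19} is the product set
$$\partial_cf(\bar x):=\partial_cf_1(\bar x)\times\dots\times\partial_cf_p(\bar x).$$
By (\ref{chain}), $Jf(\bar x)\subseteq\partial_cf(\bar x)$, with equality whenever $Jf(\bar x)$ is a product set.

We study the VOP
\begin{equation}\label{vop}
\min\ f(x)\quad\text{s.t.}\quad x\in\Omega.
\end{equation}
The point $\bar x$ is efficient if $f(x)-f(\bar x)\notin-K\setminus\{0\}$ for all $x\in\Omega$.

\begin{definition}\cite{rs18}
The point $\bar x$ is a norm-based robust efficient solution of (\ref{vop}), or briefly \emph{robust for $f$}, if for some $r>0$ it is efficient for every objective $f(x)+Cx$ with $C\in M(p,n)$ and $\|C\|<r$.
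\end{definition}

With $\cA=\partial_cf(\bar x)$, the necessary conditions in \cite[Theorems 3.1(i), 3.2(i) and 5.1]{rs19} read as follows.
\begin{itemize}
\item[(N1)] $T\cap G_1=\{0\}$, where $G_1:=\{d:\ \xi^Td\in-K,\ \forall\xi\in\cA\}$.
\item[(N2)] $\co(-\cA K^*)+N=\R^n$.
\item[(N3)] For some $\xi\in\cA$, the point $\bar x$ is efficient on $\Omega$ for the objective $\xi^Tx$.
\end{itemize}
Condition (N3) restates the gap function condition $0\in\Phi_{gap}(\bar x,\xi)$. In \cite{rs19}, (N1) is proved for arbitrary $\Omega$ and (N2) for convex $\Omega$. For (N3), it is also assumed that $f$ is $K$-regular and satisfies a chain rule.

\begin{definition}
Fix $K$, $\Omega$ and $\bar x$, and let $\cA\subseteq M(n,p)$ be nonempty, compact and convex. We call $\cA$ \emph{realizable} if $\bar x$ is robust for some locally Lipschitz $f$ with $Jf(\bar x)=\cA$. A \emph{model} of $\cA$ is a Lipschitz map $F:\R^n\to\R^p$ such that $F(0)=0$, $\nabla F\in\cA$ almost everywhere, and, for some $r>0$,
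\begin{equation}\label{model}
\dist(F(d),-K)\ge r\|d\|,\qquad\forall d\in T.
\end{equation}
\end{definition}

If $F$ is continuous and positively homogeneous on $T$, then by compactness (\ref{model}) holds for some $r>0$ as soon as $F(d)\notin-K$ for all $d\in T\setminus\{0\}$.

The next lemma expresses the link between robustness and isolated efficiency; cf.\ \cite{rs18}.

\begin{lemma}\label{sharp}
The point $\bar x$ is robust for $f$ if and only if, for some $r>0$,
$$\dist(f(x)-f(\bar x),-K)\ge r\|x-\bar x\|,\qquad\forall x\in\Omega.$$
\end{lemma}
\pf
For $x\ne\bar x$, the vectors $f(x)-f(\bar x)+C(x-\bar x)$ with $\|C\|<r$ fill the open ball of radius $r\|x-\bar x\|$ about $f(x)-f(\bar x)$. An open ball meets $-K\setminus\{0\}$ exactly when it meets $-K$.
\qed

\begin{lemma}\label{reduce}
Let $\Omega$ be star-shaped about $\bar x$, and let $\cA\subseteq M(n,p)$ be nonempty, compact and convex. The following are equivalent.
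\begin{itemize}
\item[(i)] The point $\bar x$ is robust for some locally Lipschitz $f$ with $Jf(\bar x)\subseteq\cA$.
\item[(ii)] The set $\cA$ has a model.
\item[(iii)] The set $\cA$ is realizable.
\end{itemize}
\end{lemma}
\pf
We may take $\bar x=0$. Clearly (iii) implies (i).

(i)$\Rightarrow$(ii). Put $f_t(d):=(f(td)-f(0))/t$. By the Arzel\`a--Ascoli theorem, $f_t$ converges locally uniformly to a Lipschitz map $F$ along some sequence $t\downarrow0$. On each bounded set, the essential supremum of $\dist(\nabla f_t,\cA)$ tends to $0$. Hence, for every smooth probability density $\rho$ with compact support, integration by parts and the convexity of $\cA$ give
$$\int\rho\,\nabla F=\lim\int\rho\,\nabla f_t\in\cA.$$
So $\nabla F\in\cA$ almost everywhere. If $d$ is a nonnegative multiple of a point of $\Omega$, then $td\in\Omega$ for small $t$, and Lemma \ref{sharp} gives the inequality in (\ref{model}). Such vectors $d$ are dense in $T$.

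(ii)$\Rightarrow$(iii). We insert small affine pieces into a model $F$. Let $r$ be as in (\ref{model}) and let $\Lambda:=\max_{\xi\in\cA}\|\xi\|$, so that $F$ is $\Lambda$-Lipschitz. Fix $\varepsilon\in(0,1/2)$ with $4\Lambda\varepsilon<r$. For $j\ge1$, let $U_j$ be the open ball of radius $\varepsilon4^{-j}$ about $x_j:=4^{-j}e_1$. These balls are disjoint. Choose smooth functions $\chi_j:\R^n\to[0,1]$, compactly supported in $U_j$ and equal to $1$ near $x_j$, with
$$\|x-x_j\|\,\|\nabla\chi_j(x)\|\le1/j.$$
A function of $\log\|x-x_j\|$ with slope at most $1/j$ in absolute value will do. Let $\{\xi_j\}\subseteq\cA$ have every point of $\cA$ as a cluster point, and set
$$h_j(x):=F(x_j)+\xi_j^T(x-x_j)-F(x),\qquad f:=F+\sum_j\chi_jh_j.$$
On $U_j$ we have $\|h_j(x)\|\le2\Lambda\|x-x_j\|\le4\Lambda\varepsilon\|x\|$. Almost everywhere on $U_j$,
$$\nabla f=(1-\chi_j)\nabla F+\chi_j\xi_j+\nabla\chi_j\,h_j^T,$$
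and this matrix lies within $2\Lambda/j$ of $\cA$. Thus $f$ is Lipschitz and $Jf(0)\subseteq\cA$. Since $\nabla f(x_j)=\xi_j$, we get $Jf(0)=\cA$. Finally, $f(0)=0$ and $\dist(f(x),-K)\ge(r-4\Lambda\varepsilon)\|x\|$ on $T\supseteq\Omega$. Lemma \ref{sharp} shows that $0$ is robust for $f$.
\qed

In particular, for star-shaped $\Omega$, a product set $\cA$ is realizable if and only if $\bar x$ is robust for some locally Lipschitz $f$ with $\partial_cf(\bar x)=\cA$.

\section{Characterization}\label{char}

In this section we characterize the realizable gradients when $\Omega$ is convex.

\begin{definition}
A nonempty compact convex set $\cA\subseteq M(n,p)$ satisfies the \emph{Regular Multiplier Rule} (RMR) if there are $\xi\in\ri\cA$ and $\mu\in-K^{*\circ}$ such that
\begin{align}
&-\xi\mu\in\ri N,\label{r1}\\
&\xi\R^p+(\prl\cA)\mu+\spn N=\R^n.\label{r2}
\end{align}
\end{definition}

Equivalently, the map $(\xi,\mu,v)\mapsto\xi\mu+v$ on $\ri\cA\times(-K^{*\circ})\times\ri N$ has a zero at which its derivative is surjective. We shall construct such a zero one subspace at a time, using the following notion.

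\begin{definition}
Let $E\subseteq\R^n$ be a subspace, and let $\cU\subseteq M(n,p)$ be nonempty, convex and relatively open. A pair $(\xi,\nu)\in\cU\times\R^p$ is an \emph{$E$-regular zero} for $\cU$ if
$$\pi_E\,\xi\nu=0\qquad\text{and}\qquad\pi_E\big(\xi\R^p+(\prl\cU)\nu\big)=E.$$
\end{definition}

The second equality says that the map $(\xi,\nu)\mapsto\pi_E\,\xi\nu$ from $\cU\times\R^p$ to $E$ has a surjective derivative at the pair. For $\mu\in\R^p$, we put
$$\cU_\mu:=\{\xi\in\cU:\ \pi_E\,\xi\mu=0\},\qquad E_\mu:=\{d\in E:\ d\perp(\prl\cU)\mu\}.$$
The set $\cU_\mu$ is again convex and relatively open, and $E$ is the orthogonal sum of $E_\mu$ and $\pi_E(\prl\cU)\mu$.

\begin{lemma}\label{lift}
If $(\xi,\nu)$ is an $E_\mu$-regular zero for $\cU_\mu$, then $(\xi,\mu)$ is a limit of $E$-regular zeros for $\cU$.
\end{lemma}
\pf
Let $\cL:=\prl\cU$. For $\varepsilon\in\R$, define $H_\varepsilon:\cU_\mu\times\cL\times\R^p\to E$ by
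$$H_\varepsilon(\xi',R,\nu'):=\pi_E(\xi'\nu'+R\mu+\varepsilon R\nu').$$
Since $\pi_E\,\xi'\mu=0$,
\begin{equation}\label{factor}
\varepsilon H_\varepsilon(\xi',R,\nu')=\pi_E(\xi'+\varepsilon R)(\mu+\varepsilon\nu').
\end{equation}
The vector $\pi_E\,\xi\nu$ is orthogonal to $E_\mu$, so it lies in $\pi_E\cL\mu$. Hence $H_0(\xi,R_0,\nu)=0$ for some $R_0\in\cL$. The derivative of $H_0$ at this point has range
$$\pi_E\big(\xi\R^p+(\prl\cU_\mu)\nu\big)+\pi_E\cL\mu.$$
The first summand projects onto $E_\mu$, and the second is the orthogonal complement of $E_\mu$ in $E$. So the range is $E$.

By the implicit function theorem, for small $\varepsilon>0$ the map $H_\varepsilon$ has a zero $(\xi_\varepsilon,R_\varepsilon,\nu_\varepsilon)$ with surjective derivative, and these zeros tend to $(\xi,R_0,\nu)$ as $\varepsilon\downarrow0$. The pairs $(\xi_\varepsilon+\varepsilon R_\varepsilon,\ \mu+\varepsilon\nu_\varepsilon)$ tend to $(\xi,\mu)$ and eventually lie in $\cU\times\R^p$. By (\ref{factor}) and the chain rule, they are $E$-regular zeros for $\cU$.
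\qed

The next lemma is the topological step. It uses Ehresmann's theorem \cite{ehr}: a proper smooth submersion between nonempty manifolds without boundary, with connected target, is a locally trivial fibre bundle.

\begin{lemma}\label{proper}
Let $G:\R^n\to\R^p$ be of class $C^\infty$, let $a\in\R^n$, and let $E\subseteq\R^n$ be a subspace. Suppose that $\|G(x)\|\to\infty$ as $\|x\|\to\infty$ in $a+E$. Then every relatively open convex set $\cU$ containing $\nabla G(a+E)$ has an $E$-regular zero.
\end{lemma}
\pf
We use induction on $\dim E$. If $E=\{0\}$, every pair is an $E$-regular zero. Otherwise, put
$$W:=\spn\{\xi^Td:\ \xi\in\cU,\ d\in E\}.$$
Then $G$ restricts to a proper smooth map from $a+E$ to $G(a)+W$. There are two cases.

Suppose first that this restriction is a submersion. It is then a fibre bundle, and the bundle is trivial because its base is contractible. So $E$ is homeomorphic to $W\times Z$, where $Z$ is a compact manifold without boundary, of dimension $m=\dim E-\dim W$. It follows that $Z$ is contractible. Since $H_m(Z;\mathbb Z/2)\ne0$, we must have $m=0$. Therefore $\nabla G(a)^T$ is injective on $E$, that is, $\pi_E\nabla G(a)\R^p=E$. The pair $(\nabla G(a),0)$ is an $E$-regular zero.

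In the other case, there are $b\in a+E$ and $\mu\in W\setminus\{0\}$ with $\pi_E\nabla G(b)\mu=0$. As $\cU\subseteq\nabla G(b)+\prl\cU$, we have
\begin{equation}\label{inv}
d^T\xi\mu=0,\qquad\forall d\in E_\mu,\ \forall\xi\in\cU.
\end{equation}
Since $\mu$ is not orthogonal to $W$, this gives $E_\mu\ne E$. It also shows that the restriction of $\mu^TG$ to $a+E$ is invariant under translations by $E_\mu$. The gradient of this restriction, $\pi_E\nabla G(\cdot)\mu$, is then invariant too. It vanishes at $b$, and hence on $b+E_\mu$. Thus $\nabla G(b+E_\mu)\subseteq\cU_\mu$. By the induction hypothesis, $\cU_\mu$ has an $E_\mu$-regular zero. Lemma \ref{lift} completes the proof.
\qed

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\Omega$ be convex, let $\bar x\in\Omega$, and let $\cA\subseteq M(n,p)$ be nonempty, compact and convex.
\begin{itemize}
\item[(i)] If $\bar x$ is robust for a locally Lipschitz $f$ with $Jf(\bar x)\subseteq\cA$, then $\cA$ satisfies RMR. In particular, $Jf(\bar x)$ and $\partial_cf(\bar x)$ both satisfy RMR.
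\item[(ii)] If $\cA$ satisfies RMR and $\prl\cA$ is spanned by rank-one matrices (the zero subspace included), then $\cA$ is realizable.
\item[(iii)] A product set is realizable if and only if it satisfies RMR.
\end{itemize}
\end{theorem}
\pf
(i) By Lemma \ref{reduce}, $\cA$ has a model $F$. Fix $\xi_0\in\ri\cA$ and a smooth probability density $\rho$ with compact support. For $\theta\in(0,1)$, put
$$G(x):=(1-\theta)(F*\rho)(x)+\theta\,\xi_0^Tx.$$
This map is smooth and Lipschitz, and $\nabla G(x)\in(1-\theta)\cA+\theta\xi_0\subseteq\ri\cA$ for all $x$. The difference $F*\rho-F$ is bounded. So, if $\theta$ is small enough, (\ref{model}) gives $c,c'>0$ with
\begin{equation}\label{growth}
\|G(x)\|\ge\dist(G(x),-K)\ge c\|x\|-c',\qquad\forall x\in T.
\end{equation}

We first obtain (\ref{r1}). Fix $\mu_0\in-K^{*\circ}$ and $v_0\in\ri N$. By (\ref{growth}), the $C^1$ function
$$\psi(x):=\tfrac12\dist(G(x),-K)^2+\mu_0^TG(x)+v_0^Tx$$
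attains its minimum over $T$ at some point $a$. The gradient of $\frac12\dist(\cdot,-K)^2$ is the metric projection onto $-K^*$. Hence $\nabla\psi(a)=\nabla G(a)\mu+v_0$ for some $\mu\in\mu_0-K^*\subseteq-K^{*\circ}$. Since $T$ is a convex cone, $a+T\subseteq T$, and so $-\nabla\psi(a)\in N$. Therefore
\begin{equation}\label{kkt}
-\nabla G(a)\mu\in v_0+N\subseteq\ri N.
\end{equation}

Next we change the matrix and the multiplier so that (\ref{r2}) holds as well. Put
$$E:=N^\perp=T\cap(-T),\qquad\cU:=\{\xi\in\ri\cA:\ -\xi\mu\in E+\ri N\}.$$
The set $E+\ri N$ is convex and open in $\R^n$, and $\nabla G(a)\in\cU$. So $\cU$ is convex and relatively open, $\prl\cU=\prl\cA$, and
$$\cU_\mu=\{\xi\in\ri\cA:\ -\xi\mu\in\ri N\}.$$
For $d\in E_\mu$ and every $x\in\R^n$, we have $d^T\nabla G(x)\mu=d^T\nabla G(a)\mu=0$. Thus $\mu^TG$ and its gradient are invariant under translations by $E_\mu$. By (\ref{kkt}), $\nabla G(a+E_\mu)\subseteq\cU_\mu$.

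Since $a+E_\mu\subseteq T$, the estimate (\ref{growth}) allows us to apply Lemma \ref{proper}. We obtain an $E_\mu$-regular zero $(\xi,\nu)$ for $\cU_\mu$. By Lemma \ref{lift}, there are $E$-regular zeros $(\xi',\mu')$ for $\cU$ arbitrarily close to $(\xi,\mu)$. Each of them satisfies (\ref{r2}), with $\xi'\in\ri\cA$ and $\xi'\mu'\in E^\perp=\spn N$. Now $-K^{*\circ}$ is open, $\ri N$ is open in $\spn N$, and $-\xi\mu\in\ri N$. So a sufficiently close pair also satisfies $\mu'\in-K^{*\circ}$ and (\ref{r1}).

(ii) Let $\xi$ and $\mu$ be as in RMR. The space $(\prl\cA)\mu$ is spanned by vectors $R\mu$ with $R\in\prl\cA$ of rank one. So there are matrices $a_jw_j^T\in\prl\cA$, $j=1,\dots,m$, such that $w_j^T\mu=1$ and $a_1,\dots,a_m$ is a basis of $(\prl\cA)\mu$; here $m=0$ is allowed. Define
$$F(d):=\xi^Td+\varepsilon\sum_{j=1}^m|a_j^Td|\,w_j.$$
Almost everywhere, $\nabla F$ has the form $\xi+\varepsilon\sum_j\pm a_jw_j^T$. Since $\xi\in\ri\cA$, all these matrices lie in $\cA$ if $\varepsilon>0$ is small.

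Suppose that $d\in T$ and $F(d)\in-K$. Then
$$0\ge\mu^TF(d)=d^T\xi\mu+\varepsilon\sum_{j=1}^m|a_j^Td|.$$
By (\ref{r1}), every term on the right is nonnegative, so every term is zero. This has three consequences. First, $d\perp(\prl\cA)\mu$. Second, the linear function $v\mapsto d^Tv$ is nonpositive on $N$ and vanishes at a point of $\ri N$, so $d\perp N$. Third, $\mu^TF(d)=0$ and $\mu\in-K^{*\circ}$ force $F(d)=0$, so $\xi^Td=0$. Now (\ref{r2}) gives $d=0$. As $F$ is positively homogeneous, it is a model of $\cA$, and Lemma \ref{reduce} applies.

(iii) The parallel subspace of $S_1\times\dots\times S_p$ is spanned by the matrices $ae_i^T$ with $a\in\prl S_i$. So the claim follows from (i) and (ii).
\qed

For a product set, $(\prl\cA)\mu$ is the sum of the subspaces $\prl S_i$ with $\mu_i\ne0$. Part (iii) therefore takes the following explicit form.

\begin{corollary}\label{prod}
Let $\Omega$ be convex, let $\bar x\in\Omega$, and let $S_1,\dots,S_p\subseteq\R^n$ be nonempty, compact and convex. The following are equivalent.
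\begin{itemize}
\item[(i)] The point $\bar x$ is robust for some locally Lipschitz $f$ with $\partial_cf_i(\bar x)=S_i$ for all $i$.
\item[(ii)] There are $\mu\in-K^{*\circ}$ and $\xi_i\in\ri S_i$, $i=1,\dots,p$, such that
$$-\sum_{i=1}^p\mu_i\xi_i\in\ri N,\qquad
\spn\Big(N\cup\{\xi_1,\dots,\xi_p\}\cup\bigcup_{i:\,\mu_i\ne0}S_i\Big)=\R^n.$$
\end{itemize}
\end{corollary}

Part (i) of the theorem also removes the regularity and chain rule assumptions from \cite[Theorem 5.1]{rs19}.

\begin{corollary}
If $\Omega$ is convex and $\bar x$ is robust for a locally Lipschitz $f$, then \textnormal{(N3)} holds with some $\xi\in\ri Jf(\bar x)$.
\end{corollary}
\pf
Apply Theorem \ref{main}(i) with $\cA=Jf(\bar x)$. By (\ref{r1}), $\mu^T\xi^T(x-\bar x)\ge0$ on $\Omega$. Since $\mu\in-K^{*\circ}$, this excludes $\xi^T(x-\bar x)\in-K\setminus\{0\}$.
\qed

The next result tells when the conditions of \cite{rs19} leave room for improvement. A \emph{coordinate orthant} is a cone $\pos\{s_1e_1,\dots,s_pe_p\}$ with $s_i\in\{-1,1\}$.

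\begin{theorem}\label{orth}
\begin{itemize}
\item[(i)] If $K$ contains a coordinate orthant and $\Omega$ is star-shaped about $\bar x$, then a product set is realizable if and only if it satisfies \textnormal{(N1)}.
\item[(ii)] If $K$ contains no coordinate orthant and $\Omega=\R^2$, then some product set satisfies \textnormal{(N1)}, \textnormal{(N2)} and \textnormal{(N3)} but is not realizable. For this set, (\ref{r1}) alone has a solution with $\xi\in\ri\cA$ and $\mu\in-K^{*\circ}$.
\end{itemize}
\end{theorem}
\pf
(i) Necessity is \cite[Theorem 3.1(i)]{rs19}. Conversely, suppose that $s_ie_i\in K$ for all $i$ and that $\cA=S_1\times\dots\times S_p$ satisfies (N1). Define
$$F_i(d):=s_i\max_{\zeta\in S_i}s_i\zeta^Td,\qquad i=1,\dots,p.$$
Then $F$ is Lipschitz and positively homogeneous, and $\nabla F\in\cA$ almost everywhere. Moreover, $F(d)-\xi^Td\in K$ for all $\xi\in\cA$. Thus $F(d)\in-K$ implies $d\in G_1$, and (N1) shows that $F$ is a model. Lemma \ref{reduce} applies.

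(ii) Since $K$ is a convex cone, there is an index $i$ with $e_i\notin K$ and $-e_i\notin K$. Hence $\mu_i$ takes both signs on $-K^*$, and also on its interior. By convexity, $\mu_i=0$ for some $\mu\in-K^{*\circ}$.

Let $S_i:=\{1\}\times[-1,1]$, let $S_j:=\{0\}$ for $j\ne i$, and let $\cA$ be their product. For $\xi\in\cA$, the range of $\xi^T$ is the line $\R e_i$, which meets $-K$ only at $0$. This gives (N3), and also $G_1=S_i^\perp=\{0\}$. The set $-\cA K^*=\R S_i$ has convex hull $\R^2$, so (N2) holds. Finally, $N=\{0\}$, and (\ref{r1}) holds exactly when $\mu_i=0$. In that case the left-hand side of (\ref{r2}) is the line $\xi\R^p$. So RMR fails, and $\cA$ is not realizable.
\qed

Even for the cones in Theorem \ref{orth}(i), RMR can give more when it is applied to the generalized Jacobian.

\begin{example}
In \cite[Example 3.1]{rs19}, $\Omega=\R$, $\bar x=0$,
$$f(x)=(\max\{0,x\},-\max\{0,x\}),\qquad K=\{y:\ y_1\ge0,\ y_1+y_2\ge0\}.$$
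Condition (N1) holds and $K\supseteq\R^2_+$. So $\partial_cf(0)$ is realizable, and no necessary condition based on it can reject this point. On the other hand, $\ri Jf(0)=\{(t,-t):0<t<1\}$ and $-K^{*\circ}=\{\mu:\mu_1>\mu_2>0\}$. Since $t(\mu_1-\mu_2)>0$, the set $Jf(0)$ violates RMR, which confirms that $0$ is not robust.\qed
\end{example}

The rank-one assumption in Theorem \ref{main}(ii) cannot be dropped. The reason is the classical rigidity of conformal matrices; see \cite{mul}.

\begin{example}\label{conf}
Let $\Omega=\R^2$, $K=\R^2_+$ and
$$\cA_1:=\left\{\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix}:\ \alpha^2+\beta^2\le1\right\}.$$
RMR holds with $\xi=0$ and any $\mu\in-K^{*\circ}$. A model of $\cA_1$ would satisfy the Cauchy--Riemann equations weakly, and would be an entire function with bounded derivative. By Liouville's theorem it would be $z\mapsto cz$ with $c\in\mathbb C$. Such a map is zero or onto, and in both cases (\ref{model}) fails. So $\cA_1$ is not realizable.

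In contrast, the unit ball $\cA_2\subseteq M(2,2)$ of the operator norm is realizable, by Theorem \ref{main}(ii) with $\xi=0$. For every $\mu$, both $\cA_1\mu$ and $\cA_2\mu$ are the disc of radius $\|\mu\|$ about $0$. By (\ref{chain}), the gradients of the scalarizations $\mu^Tf$ do not determine whether a generalized Jacobian is realizable. In particular, neither do the second kind non-ascent directions of \cite{rs19}, which are defined through these gradients.\qed
\end{example}

\section{Problems with Nonconvex Constraints}\label{nonconvex}

Condition (N1) is necessary for every feasible set, so one may look for a version of Theorem \ref{main}(iii) without convexity. We show that no computable version exists. For $q\ge1$, define the ordering cone
$$K_q:=\Big\{y\in\R^{q+1}:\ y_{q+1}\ge\max_{1\le i\le q}|y_i|\Big\}.$$

Let $Y:=\{y\in\R^3:\|y\|_1=1\}$ be the boundary of the octahedron, with its usual triangulation. We identify a simplicial complex with its underlying space. An instance of the \emph{extension problem} consists of a finite simplicial complex $X$ of dimension $4$, a subcomplex $B$, and a simplicial map $\phi:B\to Y$. The question is whether $\phi$ has a continuous extension $X\to Y$. This problem is undecidable \cite[Theorem 1.1(a)]{ckmvw}; see also \cite[Theorem 2.2]{fk}. The idea of turning it into a question about maps without zeros comes from \cite{fk}.

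\begin{theorem}\label{undec}
Let $n=13$, $p=4$, $\bar x=0$, and $S_i:=\{e_i\}\times[-1,1]^{10}\subseteq\R^3\times\R^{10}$ for $i=1,2,3$. Fix one of the following pairs:
\begin{itemize}
\item[(a)] $K=K_3$ and $\cA=S_1\times S_2\times S_3\times\{0\}$;
\item[(b)] $K=\R^4_+$ and $\cA=\{[\zeta_1,\zeta_2,\zeta_3,-\zeta_1-\zeta_2-\zeta_3]:\ \zeta_i\in S_i\}$.
\end{itemize}
Let the input $\Omega$ be a finite union of polyhedral cones, each given by integer generators. Then no algorithm halts on exactly those inputs for which $\cA$ is not realizable. In particular, realizability is undecidable.
\end{theorem}
\pf
Take an instance $(X,B,\phi)$ of the extension problem, and place the $j$th vertex of $X$ at $(1,j,j^2,\dots,j^9)\in\R^{10}$. Any ten of these vectors are linearly independent, and two simplices have at most ten vertices in total. So this embeds $X$ in the hyperplane $\{z\in\R^{10}:z_1=1\}$. With $\sigma$ running over closed simplices, put
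$$\Omega:=\bigcup_{\sigma\subseteq X}\big(\{0\}\times\pos\sigma\big)\ \cup\ \bigcup_{\sigma\subseteq B}\big(\pos\phi(\sigma)\times\pos\sigma\big)\ \subseteq\ \R^3\times\R^{10}.$$
This is an admissible input, and it is computable from the instance. It is a closed cone, so it is star-shaped about $0$ and $T=\Omega$.

Define $\iota:\R^3\to\R^4$ by $\iota(y):=(y,0)$ in case (a), and by $\iota(y):=(y,-y_1-y_2-y_3)$ in case (b). In both cases, $\iota(y)\in-K$ only for $y=0$. The Lipschitz maps with $F(0)=0$ and $\nabla F\in\cA$ almost everywhere are exactly the maps
\begin{equation}\label{form}
F(u,z)=\iota(u+g(z)),
\end{equation}
where $g:\R^{10}\to\R^3$ is Lipschitz, $g(0)=0$, and all partial derivatives of the components of $g$ lie in $[-1,1]$ almost everywhere. We prove that the following statements are equivalent.
\begin{itemize}
\item[(1)] The map $\phi$ extends continuously to a map $X\to Y$.
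\item[(2)] Some polynomial map $h:\R^{10}\to\R^3$ with rational coefficients has no zero on $X$ and satisfies $\|h-\phi\|_1<1$ at every point of $B$.
\item[(3)] The set $\cA$ has a model.
\end{itemize}

(1)$\Rightarrow$(2). By the Weierstrass theorem, an extension can be approximated on $X$ by such a polynomial map with error less than $1$ in the norm $\|\cdot\|_1$.

(2)$\Rightarrow$(3). Put $g_0(0):=0$, and $g_0(z):=z_1h(z/z_1)$ for nonzero $z\in\pos X$. The derivative of this expression is homogeneous of degree zero and bounded on $\co X$. So $g_0$ is Lipschitz on the convex cone $\pos X$. Extend it to a Lipschitz map on $\R^{10}$, and let $g:=\varepsilon g_0$, with $\varepsilon>0$ so small that $g$ is allowed in (\ref{form}). The resulting $F$ is positively homogeneous on $\Omega$. It remains to check that $u+g(z)\ne0$ for $(u,z)\in\Omega\setminus\{0\}$.

This is clear if $z=0$. It also holds if $u=0$, because $h$ has no zero on $X$. Otherwise, $u\in\pos\phi(\sigma)$ and $z/z_1\in\sigma$ for a simplex $\sigma\subseteq B$. The set $\phi(\sigma)$ lies in a facet of the octahedron, so some $s\in\{-1,1\}^3$ satisfies $s^Ty=1$ for all $y\in\phi(\sigma)$. Then $s^Tu\ge0$ and $s^Th(z/z_1)>0$. Hence $s^T(u+g(z))>0$.

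(3)$\Rightarrow$(1). Write a model in the form (\ref{form}). Then $u+g(z)\ne0$ on $\Omega\setminus\{0\}$. In particular, $g$ has no zero on $X$, and $t\phi(z)+g(z)\ne0$ for all $z\in B$ and $t\ge0$. So, for $z\in B$, the segment from $g(z)$ to $\phi(z)$ misses the origin. Projecting these segments radially onto $Y$, we see that the map $g/\|g\|_1:X\to Y$ restricts on $B$ to a map homotopic to $\phi$. The homotopy extension property of the pair $(X,B)$ gives (1).

By Lemma \ref{reduce}, $\cA$ is thus realizable exactly when $\phi$ extends. For a given $h$, the requirements in (2) form a first-order sentence over the reals, which is decidable by Tarski's theorem. Trying all $h$ in turn gives an algorithm that halts exactly on the extendable instances. If the algorithm in the statement existed, running the two in parallel would decide the extension problem.
\qed

Pair (a) is a product set, so it lies within the setting of \cite{rs19}. Pair (b) shows that, for generalized Jacobians, the obstruction is present even for the natural ordering cone.

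\begin{corollary}
Let $n=13$, $K=K_3$ and $\bar x=0$. Consider an algorithm whose input consists of rational boxes $\partial_cf_1(0),\dots,\partial_cf_4(0)$ and a set $\Omega$ as in Theorem \ref{undec}. Suppose that it answers ``not robust'' only when this is true for every locally Lipschitz $f$ with these gradients. Then there are infinitely many inputs for which that answer is true but is not given.
\end{corollary}
\pf
Otherwise, the finitely many missed inputs could be added to the algorithm as a table. Fixing the boxes as in (a), and letting the algorithm halt only when it answers ``not robust'', would contradict Theorem \ref{undec}.
\qed

\section{Robustness and Complexity}\label{complexity}

When $K$, $\Omega$ and the sets $S_i$ are rational polyhedra and $\bar x$ is rational, Corollary \ref{prod} expresses realizability as a first-order sentence over the reals. It is therefore decidable. However, it cannot be decided in polynomial time unless $\mathrm{P}=\mathrm{NP}$. The proof adapts to RMR the use of maximum cuts in \cite{pr}.

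\begin{theorem}\label{np}
The following problem is NP-hard. Given $q$ and rational boxes $S_1,\dots,S_q\subseteq\R^{q+1}$, decide whether $S_1\times\dots\times S_q\times\{0\}$ is realizable for $\Omega=\R^{q+1}$, $\bar x=0$ and $K=K_q$.
\end{theorem}
\pf
Given a graph on $q$ vertices and an integer $k\ge1$, it is NP-hard to decide whether the size $\kappa$ of a maximum cut is at least $k$ \cite{gj}. Let $D$ be the identity matrix plus the Laplacian of the graph, and let $\gamma:=q+4k-1$. Since $D$ is positive definite, the Cauchy--Schwarz inequality gives
$$\max_{\|y\|_\infty\le1}\|Dy\|_1=\max_{y,z\in\{-1,1\}^q}z^TDy=\max_{z\in\{-1,1\}^q}z^TDz=q+4\kappa.$$
Hence $\kappa\ge k$ if and only if some $\nu\in\R^q$ satisfies
\begin{equation}\label{cut}
\gamma\|D^{-1}\nu\|_\infty<\|\nu\|_1.
\end{equation}

Let $S_i:=(\gamma D^{-1}e_i,0)+[-1,1]^{q+1}$ and $\cA:=S_1\times\dots\times S_q\times\{0\}$. Here $N=\{0\}$, and $-K^{*\circ}$ consists of the vectors $\mu=(\nu,t)$ with $t>\|\nu\|_1$. If $\nu=0$, then (\ref{r2}) fails, because $(\prl\cA)\mu=\{0\}$ and every $\xi\in\cA$ has rank at most $q$. If $\nu\ne0$, then
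$$(\ri\cA)\mu=(\gamma D^{-1}\nu,0)+\|\nu\|_1(-1,1)^{q+1}.$$
In this case (\ref{r2}) always holds, and (\ref{r1}) has a solution $\xi\in\ri\cA$ exactly when (\ref{cut}) holds. By Theorem \ref{main}(iii), $\cA$ is realizable if and only if $\kappa\ge k$.
\qed

\section{Conclusions}\label{concl}

For locally Lipschitz objectives on a convex feasible set, RMR contains all that norm-based robustness implies about the Clarke gradients of the objectives at the solution. It coincides with the non-ascent direction test of \cite{rs19} when the ordering cone contains a coordinate orthant. For every other ordering cone it is strictly stronger, already in two variables. It is NP-hard to check in general, and it has no computable counterpart for finite unions of polyhedral cones.

Two questions remain open. We have not characterized the realizable generalized Jacobians whose parallel subspace is not spanned by rank-one matrices; by Example \ref{conf}, RMR is necessary for them but not always sufficient. We also do not know whether undecidability occurs with two or three objectives.

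\end{document}
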